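# Interpolation error of optimal and random designs for Gaussian scale mixture covariances in high dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

How many observations can a well-chosen design save, compared with independent uniform points, at a given interpolation error? We study this question for noiseless Gaussian process regression when the covariance function is a scale mixture of Gaussians. This class contains the Matérn and squared exponential families.

Let the target error be a fraction $\delta$ of the variance, and let the domain be a large parallelepiped in $\mathbb R^d$. We show that the relative saving tends to zero as $d/\log(2/\delta)\to\infty$, uniformly over the class, and we find the required number of points up to a factor $1+o(1)$. For Matérn covariance functions with smoothness $\nu=o(d)$, the same holds for every $\delta$. It also holds on a fixed domain if we first let $\delta\to0$. In that limit the classical eigenvalue bound underestimates the sample size by a factor asymptotic to $d/(2\nu)$.

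The main tool is a lower bound on aliasing that is valid for every finite design.

## 1 Introduction

The accuracy of Gaussian process regression, or kriging, is commonly measured by the interpolation error, which is the mean squared error averaged over the domain. Zaytsev, Romanenkova and Ermilov (2018) express this error as an integral over frequencies, for correct and for misspecified covariance functions. Their design is an infinite grid, and they support this choice by numerical experiments.

This leaves open how much depends on the design. What is the smallest error that any design of the same size can attain? Must one know the covariance function in order to come close to it?

We answer both questions in high dimension, for large domains and for covariance functions that are isotropic and valid in all dimensions. Unless the target error is exponentially small in $d$, independent uniform points need only $1+o(1)$ times as many observations as the best design. These points are chosen without reference to the covariance function. So, in this regime, misspecification can be avoided at the design stage at no asymptotic cost. The grid can be far worse: for the squared exponential covariance function and a fixed target error, it needs at least $(c\log d)^{d/2}$ times as many points.

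We compare sample sizes, which is much more demanding than comparing errors. For a Matérn process the error decreases as $n^{-2\nu/d}$. A factor of two in the error is therefore a factor of $2^{d/(2\nu)}$ in the sample size.

The difficult part is the lower bound. With random points, the unresolved high frequencies act as observation noise. A structured design might cancel this noise, and in low dimension it partly does. We bound the possible cancellation on average over each sphere of frequencies. The proof represents the spectral density as the law of a Brownian motion at a random time, and restarts the motion when it hits the sphere.

The paper is organized as follows:

- Section 2 discusses earlier work.
- Section 3 introduces the setting and the known formulas.
- Section 4 states the results and applies them to the Matérn and squared exponential covariance functions.
- Section 5 concludes, and Appendix A contains the proofs.

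## 2 Related work

Exact expressions for the error are available mainly for lattices. Golubev and Krymova (2013) and Zaytsev and Burnaev (2017) found minimax errors on grids. Agrell and Csébfalvi (2017) gave a lower bound over lattices for bandlimited processes. Space-filling lattice designs for Gaussian process regression are constructed by Sakai and Goda (2026).

For general designs, the standard lower bound is the tail sum of the eigenvalues of the covariance operator (Micchelli and Wahba, 1981; Ritter, 2000). For Matérn processes it has the correct order in $n$, and quasi-uniform designs attain this order (Tuo and Wang, 2020). Random points attain the optimal order of $L_2$ approximation in Sobolev Hilbert spaces (Krieg and Sonnleitner, 2024). Dolbeault, Krieg and Ullrich (2023) compare function values with general linear information using absolute constants. All these results allow a constant factor in the error. They therefore leave the sample size undetermined by a factor that grows with $d$.

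Lower bounds specific to function values were obtained by Vybíral (2020) and by Hinrichs, Krieg, Novak and Vybíral (2022), for spectra that are convolution squares. Our Lemma 7 builds on the same idea. When its measure is a point mass, it is a version of their inequality.

Sollich (1999) and Sollich and Halees (2002) proposed two approximations to the learning curve for random designs, called lower continuous and upper continuous. Theorem 3 turns the recursion behind the second into an inequality for stationary processes. Theorem 1 shows that, in our regime, the first also describes the optimal design.

Random configurations are known to be asymptotically optimal in high dimension for vector quantization (Zador, 1982) and for certain Gaussian energies (Cohn and de Courcy-Ireland, 2018). We know of no earlier result of this kind for the sample size of kriging.

## 3 Interpolation error and optimal designs

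Let $f$ be a centered stationary Gaussian process on $\mathbb R^d$ with covariance function
$$R(x)=\int e^{2\pi i\omega\cdot x}F(\omega)\,d\omega,\qquad R(0)=1 .$$
Write $G_t$ for the density of $\mathcal N(0,tI_d)$. We call $R$ a *Gaussian scale mixture* if
$$F=\int_0^\infty G_t\,\mu(dt)\tag{1}$$
for a probability measure $\mu$ on $(0,\infty)$. By Schoenberg (1938), these are exactly the continuous radial correlation functions that vanish at infinity and are valid in every dimension. We allow $\mu$ to depend on $d$. For a radial function we write $F(r)$ for its value at $|\omega|=r$.

The squared exponential covariance function corresponds to a point mass $\mu$. The Matérn covariance function with smoothness $\nu>0$ has
$$F(\omega)=A(\theta^2+|\omega|^2)^{-\nu-d/2},\qquad \mu(dt)\propto t^{-\nu-1}e^{-\theta^2/(2t)}dt .$$

Let $\Omega$ be a parallelepiped with volume $|\Omega|$. The interpolation error of a finite design $X\subset\mathbb R^d$ is
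$$\sigma^2(X,\Omega)=\frac1{|\Omega|}\int_\Omega v_X(x)\,dx,\qquad v_X(x)=\operatorname{Var}\big(f(x)\mid f|_X\big).$$
No predictor based on $f|_X$ has a smaller error. For $\delta\in(0,1)$ we define three sample sizes:

- $n_{\rm opt}(\delta,\Omega)$ is the smallest size of a design with $\sigma^2(X,\Omega)\le\delta$.
- $n_{\rm iid}(\delta,\Omega)$ is the smallest number of independent uniform points in $\Omega$ with $\mathbb E\,\sigma^2(X,\Omega)\le\delta$.
- $n_{\rm lin}(\delta,\Omega)$ is the smallest $n$ with $|\Omega|^{-1}\sum_{j>n}\lambda_j\le\delta$, where $\lambda_1\ge\lambda_2\ge\dots$ are the eigenvalues of the covariance operator on $L_2(\Omega)$.

The last quantity is the number of arbitrary linear measurements needed, so $n_{\rm lin}\le n_{\rm opt}\le n_{\rm iid}$.

For the infinite grid $H\mathbb Z^d$, with $H=\operatorname{diag}(h_1,\dots,h_d)$, the error is (Zaytsev and Burnaev, 2017)
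$$\sigma_H^2=\int F(\omega)\Big(1-\frac{F(\omega)}{\sum_{k\in\mathbb Z^d}F(\omega+H^{-1}k)}\Big)d\omega .\tag{2}$$

## 4 Interpolation error for arbitrary designs

Given $\delta\in(0,1)$, define $\kappa>0$ and $\rho_\delta$ by
$$\int\frac{\kappa F(\omega)}{\kappa+F(\omega)}\,d\omega=\delta,\qquad \rho_\delta=\frac{\delta}{\kappa}.\tag{3}$$
The integral increases continuously from $0$ to $1$, so $\kappa$ is unique.

**Theorem 1.** *There are absolute constants $C$ and $\varepsilon_0>0$ with the following property. Let $R$ be a Gaussian scale mixture on $\mathbb R^d$, and let $\delta\in(0,1)$. Suppose that one of the following holds:*

1. *$\varepsilon=\sqrt{\log(2/\delta)/d}$;*
2. *$R$ is Matérn with smoothness $\nu$, and $\varepsilon=(\nu+1)/d$.*

*If $\varepsilon\le\varepsilon_0$, then for every parallelepiped $\Omega$*
$$n_{\rm opt}(\delta,\Omega)\ge\Big(1-C\varepsilon\log\frac1\varepsilon\Big)\rho_\delta|\Omega|,\qquad 
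\limsup_{L\to\infty}\frac{n_{\rm iid}(\delta,L\Omega)}{|L\Omega|}\le(1+C\varepsilon)\rho_\delta .$$

In particular,
$$\limsup_{L\to\infty}\frac{n_{\rm iid}(\delta,L\Omega)}{n_{\rm opt}(\delta,L\Omega)}=1+O\Big(\varepsilon\log\frac1\varepsilon\Big).$$

The lower bound involves no limit. It also applies to sequential designs of a fixed size, since the conditional variance depends only on the points that were chosen. A linear change of variables extends the comparison to covariance functions $R(Mx)$ with any invertible matrix $M$.

Some restriction on $\varepsilon$ is needed. For $d=1$ and $\nu=\frac12$, a small gap contributes an error proportional to its squared length. Random points then need twice as many observations as the grid when $\delta\to0$.

Theorem 1 rests on two inequalities that hold in every dimension. Let $B$ be a standard Brownian motion in $\mathbb R^d$, and let $\tau\sim\mu$ be independent of it. Then $B_\tau$ has density $F$. For $r>0$ we use the following notation:

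- $T(r)=\int_{|\omega|>r}F$ is the spectral tail.
- $H_r$ is the first time that $|B|=r$.
- $N_r$ is the law of $\tau-H_r$ restricted to $(0,\infty)$. Its total mass is at least $T(r)$.
- $U_r$ is the uniform probability measure on the sphere $|\omega|=r$.
- $g_s(r)$ is the value of $U_r*G_s$ on that sphere.

**Theorem 2.** *Let $R$ be a Gaussian scale mixture, and let $X$ have at most $\rho|\Omega|$ points. Put*
$$\alpha(r)=\int\big(\rho^{-1}-g_s(r)\big)_+\,N_r(ds).$$
*Then $F(r)+\alpha(r)\ge T(r)/\rho$, and*
$$\sigma^2(X,\Omega)\ \ge\ \int\frac{F(\omega)\,\alpha(|\omega|)}{F(\omega)+\alpha(|\omega|)}\,d\omega\ \ge\ \int F(\omega)\Big(1-\frac{\rho F(\omega)}{T(|\omega|)}\Big)_+d\omega .\tag{4}$$

**Theorem 3.** *Let $F$ be any spectral density with $\int F=1$. Let $0\le\chi\le1$ vanish outside $\Omega$, with $\int\chi>0$. For $\kappa>0$ put*
$$F_\chi=\frac{F*|\hat\chi|^2}{|\Omega|},\qquad \delta_\chi=\int\frac{\kappa F_\chi}{\kappa+F_\chi}.$$
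*If $X$ consists of $n>|\Omega|\int\log(1+F_\chi/\kappa)+\log(1/\delta_\chi)$ independent uniform points in $\Omega$, then*
$$\frac1{|\Omega|}\,\mathbb E\int\chi^2v_X\le\delta_\chi .$$

### 4.1 Matérn covariance function on a fixed domain

**Corollary 4.** *Fix a parallelepiped $\Omega$ and a Matérn covariance function with smoothness $\nu$. All limits are taken as $\delta\to0$.*

*(a) If $\varepsilon=(\nu+1)/d\le\varepsilon_0$, then*
$$\limsup\frac{n_{\rm iid}}{n_{\rm opt}}=1+O\Big(\varepsilon\log\frac1\varepsilon\Big),$$
*and every limit point of $n_{\rm opt}/n_{\rm lin}$ equals $\frac d{2\nu}\big(1+O(\varepsilon\log\frac1\varepsilon)\big)$. The implied constants are absolute.*

*(b) For all $d$ and $\nu$ we have $\liminf n_{\rm opt}/n_{\rm lin}\ge d/(2e\nu)$. For all $d\ge2\nu$ we have $\limsup n_{\rm iid}/n_{\rm opt}\le\pi^2$.*

### 4.2 Squared exponential covariance function

**Corollary 5.** *Let $R(x)=\exp(-|x|^2/(2l^2))$, fix $\delta\in(0,1)$, and let $d\to\infty$. Let $q_{d,\delta}$ be the upper $\delta$-quantile of the $\chi^2_d$ distribution. In the limit of large domains, both optimal and random designs need*
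$$(1+o(1))\,\delta\,(2\pi l^2)^{-d/2}\exp(q_{d,\delta}/2)$$
*points per unit volume. Every grid $H\mathbb Z^d$ with diagonal $H$ and $\sigma_H^2\le\delta$ has at least $(c\log d)^{d/2}$ times this density, where $c=c(\delta)>0$.*

## 5 Conclusions

For Gaussian scale mixtures on large domains, equation (3) gives the sample size of the optimal design whenever the parameter $\varepsilon$ of Theorem 1 is small. Independent uniform points attain this sample size for all such covariance functions at once. Neither the grid formula nor the eigenvalue bound gives it in general.

The matching upper bounds are asymptotic in the size of the domain, or in $\delta$ for Matérn processes. We have not estimated how soon boundary effects become negligible, and this depends on $d$. The sharp comparison for $\nu$ proportional to $d$ also remains open.

## Appendix A. Proofs of the presented results

### A.1 Proof of Theorem 2

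The case of an empty design is trivial, so let $X=\{x_1,\dots,x_n\}$. Let $\Lambda^*$ be the dual of the lattice spanned by the edges of $\Omega$. For $w\in\mathbb C^n$ and $k\in\Lambda^*$ put $\hat w(k)=\sum_jw_je^{2\pi ik\cdot x_j}$. For a positive function $G$ define
$$\mathcal A_G(\omega)=\inf_{\hat w(0)=1}\ \sum_{k\in\Lambda^*\setminus\{0\}}G(\omega+k)|\hat w(k)|^2,\qquad \ell_G=\frac1{G+\mathcal A_G}.$$
Thus $\mathcal A_G(\omega)$ is the least aliasing that the design allows at frequency $\omega$. Both $\mathcal A_G(\omega)$ and $1/\ell_G(\omega)$ are infima of positive linear functionals of $G(\omega+\cdot)$. Hence they are monotone and superadditive in $G$, and they commute with translations.

**Lemma 6.** $\ \sigma^2(X,\Omega)\ge\int F(1-F\ell_F)$.

*Proof.* Let $\sum_ju_j(x)f(x_j)$ be the kriging predictor. Then
$$\sigma^2(X,\Omega)=\int F(\xi)\,\frac1{|\Omega|}\int_\Omega\Big|1-\sum_ju_j(x)e^{2\pi i\xi\cdot(x_j-x)}\Big|^2dx\,d\xi .$$
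Define $w_\omega\in\mathbb C^n$ by $(w_\omega)_j=|\Omega|^{-1}\int_\Omega u_j(x)e^{2\pi i\omega\cdot(x_j-x)}dx$. In the basis $e^{-2\pi ik\cdot x}$, $k\in\Lambda^*$, the function inside the modulus has Fourier coefficients $\mathbf 1_{k=0}-\hat w_{\xi-k}(k)$. Parseval's identity and the substitution $\omega=\xi-k$ give
$$\sigma^2(X,\Omega)=\int\Big[F(\omega)|1-\hat w_\omega(0)|^2+\sum_{k\ne0}F(\omega+k)|\hat w_\omega(k)|^2\Big]d\omega .$$
With $z=\hat w_\omega(0)$, the integrand is at least
$$F|1-z|^2+\mathcal A_F|z|^2\ge \frac{F\mathcal A_F}{F+\mathcal A_F}=F(1-F\ell_F).\qquad\blacksquare$$

**Lemma 7.** *For every compactly supported probability measure $U$ and every $s>0$,*
$$\int\ell_{U*G_s}\,dU\le\rho .$$

*Proof.* Put $G=U*G_{s/2}$. For fixed $\omega$, the sequences $\big(\sqrt{G(\omega+k)}\,\hat w(k)\big)_k$ form a subspace of $\ell_2(\Lambda^*)$ of dimension at most $n$. The $k$-th diagonal entry of the orthogonal projection onto this subspace is
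$$\sup_w\frac{G(\omega+k)|\hat w(k)|^2}{\sum_{k'}G(\omega+k')|\hat w(k')|^2}=(G\ell_G)(\omega+k).$$
The equality holds because replacing $w_j$ by $w_je^{2\pi ik\cdot x_j}$ shifts $\hat w$ by $k$. The diagonal entries sum to at most $n$. We integrate over a cell of $\Lambda^*$, which has volume $1/|\Omega|$, and obtain $\int G\ell_G\le\rho$.

Superadditivity and translation invariance give $1/\ell_{G*G_{s/2}}\ge(1/\ell_G)*G_{s/2}$. By Jensen's inequality, $\ell_{U*G_s}\le\ell_G*G_{s/2}$. Since $G_{s/2}$ is even,
$$\int\ell_{U*G_s}\,dU\le\int(\ell_G*G_{s/2})\,dU=\int G\ell_G\le\rho.\qquad\blacksquare$$

Now fix $r>0$. By symmetry, $B_{H_r}$ has law $U_r$ and is independent of $H_r$. The strong Markov property on the event $\{H_r<\tau\}$ gives
$$F\ge\int(U_r*G_s)\,N_r(ds).\tag{5}$$
The right side is lower semicontinuous, and $F$ is continuous away from the origin. So (5) holds at every $\omega\ne0$. In particular,
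$$\int g_s(r)\,N_r(ds)\le F(r).\tag{6}$$
It follows that $\alpha(r)\ge T(r)/\rho-F(r)$. Together with $\alpha\ge0$, this gives the second inequality in (4).

For the first inequality, let
$$S=\{s:\rho g_s(r)<1\},\qquad m=N_r(S),\qquad F_2=\int_S(U_r*G_s)\,N_r(ds).$$
Then $F_2\le F$ and $\alpha(r)=m/\rho-F_2(r)$. Suppose that $m>0$. Superadditivity and the Cauchy–Schwarz inequality give
$$\ell_{F_2}\le m^{-2}\int_S\ell_{U_r*G_s}\,N_r(ds).$$
By Lemma 7, $\int\ell_{F_2}\,dU_r\le\rho/m$. Since $\mathcal A_F\ge\mathcal A_{F_2}$, on the sphere $|\omega|=r$ we have
$$\ell_F\le\frac{\ell_{F_2}}{1+(F(r)-F_2(r))\,\ell_{F_2}} .$$
The right side is concave and increasing in $\ell_{F_2}$. Hence
$$\int\ell_F\,dU_r\le\frac1{F(r)-F_2(r)+m/\rho}=\frac1{F(r)+\alpha(r)} .$$
If $m=0$, this bound follows from $\ell_F\le1/F$. Inserting it into Lemma 6 completes the proof. $\blacksquare$

### A.2 Proof of Theorem 3

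Let $K_j$ be the conditional covariance function given the first $j$ observations. With expectations over the design, put
$$c_j(\omega)=\frac1{|\Omega|}\mathbb E\iint\chi(x)\chi(y)K_j(x,y)e^{2\pi i\omega\cdot(x-y)}dx\,dy,\qquad e_j=\frac1{|\Omega|}\mathbb E\int\chi(x)^2K_j(x,x)\,dx .$$
Then $c_j\ge0$ and $c_0=F_\chi$. By Plancherel's theorem, $\int c_j=e_j$. The sequence $e_j$ is nonincreasing, so we may assume $e_j>0$ for $j\le n$.

An observation at $z$ subtracts $K_j(x,z)K_j(z,y)/K_j(z,z)$ from $K_j(x,y)$, with the convention $0/0=0$. Let $b(z)=\int\chi(y)K_j(z,y)e^{-2\pi i\omega\cdot y}dy$. Then
$$c_j-c_{j+1}=\frac1{|\Omega|^2}\mathbb E\int_\Omega\frac{|b(z)|^2}{K_j(z,z)}dz,\qquad c_j=\frac1{|\Omega|}\mathbb E\int\chi(z)e^{2\pi i\omega\cdot z}b(z)\,dz .$$
The Cauchy–Schwarz inequality gives $c_j^2\le|\Omega|e_j(c_j-c_{j+1})$. Therefore
$$c_{j+1}\le\frac{c_j}{1+c_j/(|\Omega|e_j)} .$$

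Let $\Phi(u)=\int F_\chi/(1+uF_\chi)$. This function is decreasing, with $\Phi(0)\le1$ and $\Phi(1/\kappa)=\delta_\chi$. Set $u_0=0$ and $u_{j+1}=u_j+1/(|\Omega|\Phi(u_j))$. By induction, $c_j\le F_\chi/(1+u_jF_\chi)$ and $e_j\le\Phi(u_j)$.

If $u_n<1/\kappa$, then
$$n=|\Omega|\sum_{j<n}\Phi(u_{j+1})(u_{j+1}-u_j)+\sum_{j<n}\Big(1-\frac{\Phi(u_{j+1})}{\Phi(u_j)}\Big)\le|\Omega|\int_0^{1/\kappa}\Phi+\log\frac1{\delta_\chi}.$$
Since $\int_0^{1/\kappa}\Phi=\int\log(1+F_\chi/\kappa)$, this contradicts the assumption on $n$. So $u_n\ge1/\kappa$, and $e_n\le\delta_\chi$. $\blacksquare$

### A.3 Proof of Theorem 1

In this subsection $c$, $C$ and all implied constants are absolute, and $\varepsilon_0$ is sufficiently small. In both cases of the theorem $\varepsilon\ge1/(2d)$, so we may assume $d\ge4$. Put $a=6\log(1/\varepsilon)$. Then both $\varepsilon a$ and $a/d$ are small.

Let $\Gamma$ have the Gamma distribution with shape $k=d/2$ and be independent of $\tau$. Write $\gamma$ for its density and $\bar\Gamma$ for its tail function. Then $|B_t|^2$ has the law of $2t\Gamma$. The hazard rate $\gamma/\bar\Gamma$ is increasing and at most $1$.

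**Lemma 8.** *The function $s\mapsto g_s(r)$ decreases continuously from $\infty$ to $0$. If $r\le r_0$ and $s\ge s_0+4(r_0^2-r^2)/(d-1)$ with $s_0>0$, then $g_s(r)\le g_{s_0}(r_0)$.*

*Proof.* Put $z=r^2/s$. Then $g_s(r)=(2\pi s)^{-d/2}\,\mathbb Ee^{-zW}$, where $W$ has density proportional to $(w(2-w))^{(d-3)/2}$ on $[0,2]$. Write $\langle\cdot\rangle$ for the expectation under this law tilted by $e^{-zW}$. Then $\langle W\rangle\le1$.

Integrating the derivative of $w^{(d-1)/2}(2-w)^{(d-3)/2}e^{-zw}$ over $[0,2]$ gives
$$\frac d2-z\langle W\rangle=\frac12+\frac{d-3}2\Big\langle\frac W{2-W}\Big\rangle\ge\max\Big\{\frac12,\ \frac{d-1}4\langle W\rangle\Big\}.$$
The left side equals $-s\,\partial_s\log g$, and $\langle W\rangle=-s\,\partial_{r^2}\log g$. The lower bound $\frac12$ proves the first claim. The other bound shows that $g$ does not increase when $r^2$ is lowered by $v$ and $s$ is raised by $4v/(d-1)$. This proves the second claim. $\blacksquare$

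The next lemma is the only place where the two cases of Theorem 1 differ. Put $T_s(r)=\mathbb P(|B_{(\tau-s)_+}|>r)$.

**Lemma 9.** *(i) For all $r>0$ we have $\mathbb E\,\gamma(r^2/2\tau)\le C\varepsilon(T(r)+\delta)$.*

*(ii) Let $s\ge0$, $r_0>0$, $r_1=r_0e^{-a/d}$ and $\zeta=4(r_0^2-r_1^2)/(d-1)$. Then*
$$T_{s+\zeta}(r_0)\ge(1-C\varepsilon a)\,T_s(r_1)-C\varepsilon a\delta .$$

*Proof in case 1.* Let $x_*=k(1+4\varepsilon)$. Chernoff's bound gives $\bar\Gamma(x_*)\le e^{-2d\varepsilon^2}\le\delta$. On $[x_*,x_*+1/\varepsilon]$ we have
$$-(\log\gamma)'(x)=1-(k-1)/x\le C\varepsilon,$$
because $d\varepsilon^2\ge\log2$. Hence $\gamma(x_*)\le C\varepsilon\bar\Gamma(x_*)$. To the left of $x_*$ we use monotonicity of the hazard rate, and to the right we use monotonicity of $\gamma$. This gives
$$\gamma(x)\le C\varepsilon(\bar\Gamma(x)+\delta)\qquad\text{for all }x>0.\tag{7}$$
Since $\mathbb E\bar\Gamma(r^2/2\tau)=T(r)$, claim (i) follows.

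For (ii), condition on $t=\tau-s>0$ and put $x=r_1^2/(2t)$. Suppose first that $x\le d$. Then $\zeta/t\le Ca/d$, so $x'=r_0^2/(2(t-\zeta))$ satisfies $x\le x'\le x+Ca$. By (7),
$$\bar\Gamma(x')\ge\bar\Gamma(x)-C\varepsilon a(\bar\Gamma(x)+\delta).$$
If $x>d$, then $\bar\Gamma(x)\le2\gamma(x)$, and (7) gives $\bar\Gamma(x)\le C\varepsilon\delta$. Averaging over $\tau$ proves (ii).

*Proof in case 2.* Let $\bar\mu(t)=\mathbb P(\tau>t)$. The function
$$t^\nu\bar\mu(t)\propto\int_1^\infty y^{-\nu-1}e^{-\theta^2/(2ty)}dy$$
is nondecreasing. So
$$\bar\mu(ut)\ge u^{-\nu}\bar\mu(t)\qquad\text{for }u\ge1.\tag{8}$$

Let $V\sim\mathrm{Beta}(k-1,1)$ be independent of $\Gamma$ and $\tau$. Then $V\Gamma$ has the Gamma distribution with shape $k-1$, whose tail function is $\bar\Gamma-\gamma$. With $x=r^2/2$, inequality (8) gives
$$\mathbb E\gamma(x/\tau)=\mathbb E\bar\mu\Big(\frac x\Gamma\Big)-\mathbb E\bar\mu\Big(\frac x{V\Gamma}\Big)\le(1-\mathbb EV^\nu)\,T(r)=\frac{\nu\,T(r)}{k-1+\nu}.$$
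This proves (i).

For (ii), put $\psi(\Gamma)=\bar\mu(s+r_1^2/2\Gamma)$, so that $T_s(r_1)=\mathbb E\psi(\Gamma)$. By (8),
$$T_{s+\zeta}(r_0)\ge\mathbb E\Big[\psi(\Gamma)\Big(\frac{r_0^2+2\zeta\Gamma}{r_1^2}\Big)^{-\nu}\Big]\ge\mathbb E\Big[\psi(\Gamma)\Big(1-\frac{C\nu a}d\Big(1+\frac\Gamma d\Big)\Big)\Big].$$
Also by (8), the function $x^{-\nu}\psi(x)$ is nonincreasing. Chebyshev's association inequality for the Gamma law with shape $k+\nu$ therefore gives $\mathbb E[\Gamma\psi(\Gamma)]\le(k+\nu)\,\mathbb E\psi(\Gamma)$. Since $k+\nu\le d$, claim (ii) follows. $\blacksquare$

**Step 1: the spectral tail varies slowly.** Let $\kappa$ be given by (3), and put $Y=\log(\kappa/F(B_\tau))$. The function $F(r)$ is smooth with $F'<0$ for $r>0$, so $Y$ has a density $p$. Let $P(y)=\mathbb P(Y>y)$.

If $F(r)=\kappa e^{-y}$, then $P(y)=T(r)$. Let $S_r$ denote the area of the sphere of radius $r$. The Cauchy–Schwarz inequality gives
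$$p(y)=\frac{S_rF(r)^2}{|F'(r)|}=\frac{S_r\,(\mathbb E\,G_\tau(r))^2}{r\,\mathbb E[G_\tau(r)/\tau]}\le\frac{S_r}r\,\mathbb E[\tau G_\tau(r)]=\mathbb E\gamma(r^2/2\tau).$$
By $\gamma\le\bar\Gamma$ and Lemma 9(i), for almost all $y\in\mathbb R$,
$$p\le P,\qquad p\le C\varepsilon(P+\delta).\tag{9}$$

Thus $\log(P+\delta)$ is $C\varepsilon$-Lipschitz. Equation (3) says that $\delta=\mathbb E(1+e^{-Y})^{-1}=\mathbb EP(Z)$, where $Z$ is standard logistic. Hence $2\delta=(P(0)+\delta)(1+O(\varepsilon))$. Consequently,
$$P(y)=\delta(1+O(\varepsilon a))\ \ \text{for }|y|\le a,\qquad p(y)\le C\varepsilon\delta\,e^{C\varepsilon|y|}.\tag{10}$$

**Step 2: the upper bound.** By (10),
$$\kappa\int\log\Big(1+\frac F\kappa\Big)-\delta=\mathbb E\Big[e^Y\log(1+e^{-Y})-\frac1{1+e^{-Y}}\Big]\le C\,\mathbb Ee^{-|Y|/2}\le C\varepsilon\delta .$$
Apply Theorem 3 on $L\Omega$, with $\chi=\mathbf 1_{L\Omega}$ and with any $\kappa'<\kappa$. The kernels $|\hat\chi|^2/|L\Omega|$ form an approximate identity, so $F_\chi\to F$ in $L_1$. Both integrals in Theorem 3 are Lipschitz functionals of $F_\chi\in L_1$. Hence $\delta_\chi<\delta$ for large $L$, and
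$$\limsup_{L\to\infty}\frac{n_{\rm iid}(\delta,L\Omega)}{|L\Omega|}\le\int\log\Big(1+\frac F{\kappa'}\Big).$$
Letting $\kappa'\uparrow\kappa$ gives the bound $(1+C\varepsilon)\rho_\delta$.

**Step 3: the lower bound at high frequencies.** Put $\eta=C_1\varepsilon a$, with a large absolute constant $C_1$, and let $\rho=\rho_\delta/(1+\eta)$. We take $\varepsilon_0$ so small that $\eta\le1$. Let $\alpha$ be as in Theorem 2, and put
$$\Delta=\frac{F\alpha}{F+\alpha}-\frac{F\kappa}{F+\kappa}=\frac{F^2}{F+\kappa}-\frac{F^2}{F+\alpha}.$$
It suffices to prove $\int\Delta>0$. Indeed, by (3) and (4), every design with at most $\rho|\Omega|$ points then has an error larger than $\delta$.

Let $y_0=2\log(1/\varepsilon)$. The inequality $F+\alpha\ge T/\rho$ gives
$$\int_{F\le\varepsilon^2\kappa}\Delta\ \ge\ \int_{y_0}^\infty e^{-y}\Big[\frac1{1+\varepsilon^2}-\frac{\delta}{(1+\eta)P(y)}\Big]p(y)\,dy .\tag{11}$$
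Put $m(y)=P(y_0)-P(y)$ and
$$J=\int_{y_0}^\infty e^{-y}p(y)\,dy=\int_{y_0}^\infty e^{-y}m(y)\,dy>0 .$$

By (10), $\frac34\delta\le P(y_0)\le2\delta$. Choose $y_1,y_2$ with $P(y_1)=\delta/2$ and $P(y_2)=\delta/4$. By (9), $p/P\le C\varepsilon$ on $[y_0,y_2]$, and so $y_2-y_1\ge c/\varepsilon$. Moreover, $J\ge\frac14\delta e^{-y_1}$. Using $p/P\le1$ beyond $y_2$, we obtain
$$\int_{y_0}^\infty e^{-y}\frac{P(y_0)}{P}\,p\,dy-J=\int_{y_0}^\infty e^{-y}m\,\frac pP\,dy\le C\varepsilon J+2\delta e^{-y_2}\le C\varepsilon J .$$
By (10), the right side of (11) is therefore at least
$$\Big[\frac1{1+\varepsilon^2}-\frac{1+C\varepsilon a}{1+\eta}\Big]J .$$
This is positive when $C_1$ is large.

**Step 4: the lower bound at low frequencies.** If $F\le\varepsilon^2\kappa$ everywhere, the proof is complete. Otherwise $\{F>\varepsilon^2\kappa\}$ is a ball of some radius $r_0$. Let $r_1$ and $\zeta$ be as in Lemma 9(ii). We claim that
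$$\alpha(r)\ge(1+\varepsilon)\kappa\qquad\text{for }r_1\le r\le r_0.\tag{12}$$

By Lemma 8 there is $s_0$ with $\rho g_{s_0}(r_0)=\varepsilon$. Then (6) gives
$$N_{r_0}((0,s_0])\le\rho F(r_0)/\varepsilon=\varepsilon\rho\kappa\le\varepsilon\delta .$$
Since $T(r_0)=P(y_0)$, it follows from (10) that
$$\mathbb P(H_{r_0}<\tau-s_0)\ge(1-C\varepsilon a)\delta .$$
A Brownian motion started at radius $r_0$ ever enters the ball of radius $r_1$ with probability $(r_1/r_0)^{d-2}\le\varepsilon^3$. Hence $T_{s_0}(r_1)\ge(1-C\varepsilon a)\delta$. By Lemma 9(ii), we also have $T_{s_0+\zeta}(r_0)\ge(1-C\varepsilon a)\delta$.

Now let $r\in[r_1,r_0]$. Lemma 8 gives $\rho g_s(r)\le\varepsilon$ for all $s\ge s_0+\zeta$. Therefore
$$\rho\,\alpha(r)\ge(1-\varepsilon)\,\mathbb P(H_r<\tau-s_0-\zeta)\ge(1-\varepsilon)\,T_{s_0+\zeta}(r_0)\ge(1-C\varepsilon a)\delta .$$
Since $\delta/\rho=(1+\eta)\kappa$, this proves (12) for large $C_1$.

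On the annulus $r_1\le|\omega|\le r_0$, inequality (12) and $F\ge\varepsilon^2\kappa$ give
$$\Delta\ge\frac{\varepsilon\kappa F^2}{(F+\kappa)(F+(1+\varepsilon)\kappa)}\ge\frac{\varepsilon^5\kappa}2 .$$
On the inner ball $|\omega|<r_1$ we have $\Delta\ge-\kappa$. This ball occupies the fraction $e^{-a}=\varepsilon^6$ of the ball of radius $r_0$. Hence $\int_{|\omega|<r_0}\Delta>0$. Together with Step 3, this proves Theorem 1. $\blacksquare$

### A.4 Proof of Corollary 4

Put
$$\beta=1+\frac{2\nu}d,\qquad y=1-\frac1\beta,\qquad b=\int_0^\infty\frac{du}{1+u^\beta}=\frac1{\beta-1}\cdot\frac{\pi y}{\sin\pi y}.$$
Let $V_d$ be the volume of the unit ball. In the variable $u=V_d|\omega|^d$ we have $F\sim A_1u^{-\beta}$, where $A_1=AV_d^\beta$.

Widom's (1963) theorem gives $\lambda_j\sim A_1(|\Omega|/j)^\beta$. Hence
$$\delta\sim\frac{A_1}{\beta-1}\Big(\frac{n_{\rm lin}}{|\Omega|}\Big)^{1-\beta}.$$
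Rescaling in (3) gives $\rho_\delta\sim b(A_1/\kappa)^{1/\beta}$, and in the same way $\int\log(1+F/\kappa)\sim\beta\rho_\delta$. So $\delta\sim A_1b^\beta\rho_\delta^{1-\beta}$, and
$$\frac{\rho_\delta|\Omega|}{n_{\rm lin}}\to\frac1{\beta-1}\Big(\frac{\pi y}{\sin\pi y}\Big)^{1/y}.\tag{13}$$

We next show that, for all $d$ and $\nu$,
$$\limsup_{\delta\to0}\frac{n_{\rm iid}}{\rho_\delta|\Omega|}\le\beta .\tag{14}$$
In this argument $K$ denotes constants that depend only on $R$ and $\Omega$.

We first obtain a crude bound that is valid up to the boundary, by local polynomial reproduction (Wendland, 2005, Chapter 3). For $x\in\Omega$ and $0<s\le1$, divide $x+s(\Omega-x)\subset\Omega$ into $M^d$ congruent cells. Suppose that each cell contains a design point.

Let $q=\lceil\nu\rceil$, and let $M=M(d,q)$ be large. By Markov's inequality for polynomials, the supremum on this set of a polynomial of degree at most $q$ is at most twice its maximum modulus at these points. By duality, there are weights with $\sum|w_j|\le2$ that reproduce all such polynomials at $x$. Taylor's formula then gives
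$$v_X(x)\le K\int F(\omega)\min(1,s|\omega|)^{2q+2}d\omega\le Ks^{2\nu}.$$
Some cell is empty with probability at most $M^d\exp(-n(s/M)^d)$. Since also $v_X\le1$, we get $\mathbb Ev_X(x)\le Kn^{-2\nu/d}$ uniformly in $x\in\Omega$.

Now take a smooth $\chi$ as in Theorem 3 with $\int\chi^2=(1-\xi)|\Omega|$, where $\xi>0$ is small. The function $|\hat\chi|^2$ decreases rapidly, so $F_\chi/F\to1-\xi$ at infinity. Thus $F_\chi$ is bounded, and $F_\chi\le F$ outside a ball. As $\kappa\to0$, it follows that
$$\delta_\chi\le\delta+O(\kappa),\qquad \int\log(1+F_\chi/\kappa)\le(\beta+o(1))\rho_\delta,\qquad \log(1/\delta_\chi)=o(\rho_\delta).$$
Apply Theorem 3 to $\int\chi^2v_X$, and the crude bound to $\int_\Omega(1-\chi^2)v_X$. This shows that $(\beta+o(1))\rho_\delta|\Omega|$ random points have mean error at most $(1+K\xi+o(1))\delta$. Since $\rho_\delta$ is asymptotic to a multiple of a power of $\delta$ and $\xi$ is arbitrary, (14) follows.

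Part (a) follows from (13), (14) and the lower bound of Theorem 1, because $(\pi y/\sin\pi y)^{1/y}=1+O(y)$.

For part (b), note that $T\sim uF/(\beta-1)$. Apply Fatou's lemma to the last integral in (4), after rescaling. As $\rho\to\infty$, every design with at most $\rho|\Omega|$ points has error at least
$$(1-o(1))\,A_1\int_0^\infty u^{-\beta}\Big(1-\frac{(\beta-1)\rho}u\Big)_+du=(1-o(1))\,\frac{A_1((\beta-1)\rho)^{1-\beta}}{\beta(\beta-1)} .$$
Hence
$$\liminf\frac{n_{\rm opt}}{n_{\rm lin}}\ge\frac{\beta^{-1/(\beta-1)}}{\beta-1}\ge\frac d{2e\nu}.$$
Combining the first of these inequalities with (13) and (14), we get
$$\limsup\frac{n_{\rm iid}}{n_{\rm opt}}\le\Big(\frac1{1-y}\cdot\frac{\pi y}{\sin\pi y}\Big)^{1/y}.$$
The logarithm of the right side is a power series in $y$ with nonnegative coefficients. If $d\ge2\nu$, then $y\le\frac12$, and the value of the right side at $y=\frac12$ is $\pi^2$. $\blacksquare$

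### A.5 Proof of Corollary 5

Here $F=G_t$ with $t=(2\pi l)^{-2}$, and constants may depend on $\delta$. Write $\kappa=(2\pi t)^{-d/2}e^{-x}$. Then (3) reads $\mathbb E\bar\Gamma(x+Z)=\delta$, where $Z$ is standard logistic.

Since $\mathbb EZ=0$ and $\sup|\gamma'|=O(1/d)$, we have $\bar\Gamma(x)=\delta+O(1/d)$. By the local central limit theorem, $\gamma\ge cd^{-1/2}$ between $x$ and $q_{d,\delta}/2$. Hence $x=q_{d,\delta}/2+O(d^{-1/2})$, and Theorem 1 gives the first claim. In particular, $\rho_\delta\le(Ct)^{d/2}$.

For a grid, formula (2) factorizes as $1-\sigma_H^2=\prod_i(1-e_i)$. Here $e_i$ is the error of the one-dimensional grid with step $h_i$. Formula (2) in one dimension gives
$$1-e_i\le\frac1{h_i\sqrt{2\pi t}},\qquad e_i\ge\frac12\,\mathbb P\Big(|\mathcal N(0,t)|>\frac1{2h_i}\Big).$$
The second bound holds because every frequency beyond $1/(2h_i)$ has an alias closer to the origin.

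Suppose that $\sigma_H^2\le\delta$. The first bound gives $1/h_i\ge c\sqrt t$ for all $i$. Moreover, $\sum_ie_i\le-\log(1-\delta)$, so $e_i\le d^{-1/2}$ for all but $O(\sqrt d)$ indices. For these indices the second bound gives $1/h_i\ge c\sqrt{t\log d}$. The density $\prod_ih_i^{-1}$ is therefore at least $(ct\log d)^{d/2}$, which proves the second claim. $\blacksquare$
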